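# Large deviations for stochastic Stein variational gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Stein variational gradient descent is a sampling method in which $n$ particles interact through a kernel, both in the drift and in the noise. Nüsken and Renger formally derived a large deviation principle for this system, and identified the kernel Stein discrepancy as the leading long-time term of the rate function. We prove this principle for twice differentiable translation-invariant kernels. We also show that the time average over $[0,T]$ satisfies a large deviation principle with speed $nT$, and with one quarter of the squared discrepancy as its rate, however $n$ and $T$ tend to infinity. The sampling error can nevertheless have much heavier tails. For the Gaussian kernel in dimension $d\ge3$, the log-probability of a fixed error is of order $-nT\min(n,T)^{2/d-1}$. For $d=2$ it is of order $-nT/\log\min(n,T)$, and we compute the constant.

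## 1. Introduction

Sampling from a distribution known only up to normalisation is a basic task in Bayesian inference and machine learning. Stein variational gradient descent (SVGD) [LW16] approaches it by moving a collection of particles along a vector field built from a kernel and the score of the target. Gallego and Ríos Insua [GR18] added correlated noise, chosen so that independent samples from the target are exactly stationary. The result, *stochastic SVGD*, is both a particle approximation of a gradient flow and a Markov chain Monte Carlo method.

Much is known about the typical behaviour of such algorithms. The mean-field limit and its geometry are studied in [LLN19, DNS23]. For deterministic SVGD, [BBG25] bounds the expected kernel Stein discrepancy of the time-averaged particles, and [BBK26] proves propagation of chaos uniformly in time. Versions with added Langevin noise are treated in [PBS25, BK26].

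The probability of an atypical run was considered by Nüsken and Renger [NR23]. They state a large deviation principle (LDP) for the empirical measure of stochastic SVGD as a formal theorem [NR23, Theorem 4.3]. Through $\Gamma$-convergence of the proposed rate function, they also identify the squared Stein discrepancy as the long-time cost of a deviation, the number of particles being sent to infinity first. To our knowledge, neither statement has been established as an LDP for the particle system. The classical results for weakly interacting diffusions [DG87, BDF12] do not apply, because they require independent noises.

In this paper we prove both LDPs, and then determine what they imply for the sampling error.

- Theorem 3.2 is the LDP on a fixed time interval. We view the particles as carried by a single random vector field and use the control representation of [BDM08], as has been done for stochastic flows [BDM10] and for systems with a common noise [BC22].
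- Theorem 3.5 is the LDP for the average over $n$ particles and the interval $[0,T]$. No relation between $n$ and $T$ is required, and the upper bound is non-asymptotic. This cannot be deduced from a result for fixed $T$; see [BGL23] for a related question about lattice gases.
- Corollary 3.6 concerns whether a fixed sampling error has probability $e^{-cnT}$. It does for inverse multiquadric kernels that decay more slowly than $|x|^{-2}$. In dimension $d\ge2$ it does not for any kernel of order $O(|x|^{-2})$.
- Theorem 3.7 finds the correct speed for the Gaussian kernel, the usual choice in practice. For $d\ge3$ and $T\le n$ it is $nT^{2/d}$.

The last two results are connected to the work of Gorham and Mackey [GM17], who showed that Stein discrepancies with light-tailed kernels can miss mass escaping to infinity when $d\ge3$. Here we compute how unlikely it is that the algorithm produces such an escape.

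Some questions remain open. For $d\ge3$, Theorem 3.7 gives the order of the exponent but not its constant. We work in continuous time with a fixed bandwidth, and kernels with a cusp, such as the Laplace kernel, are not covered.

### Notation

We write $\mathcal P$ for the probability measures on $\mathbb R^d$ with the weak topology, and $\mathcal P_p$ for those with finite $p$th moment, with the Wasserstein metric $W_p$. The continuous functions that are bounded, or that vanish at infinity, form $C_b$ and $C_0$. The space $\mathcal M$ of sub-probability measures carries the vague topology, generated by $C_0$. It is compact and metrisable, and it induces the weak topology on $\mathcal P$.

We set $\nu(f)=\int f\,d\nu$ and identify densities with measures. Relative entropy is denoted by $\mathrm{KL}$, Lebesgue measure by $|E|$, and the centred ball of radius $r$ by $B_r$. The Fourier convention is $v(x)=\int e^{i\xi\cdot x}\hat v(\xi)\,d\xi$. Positive constants $c,C$ never depend on $n$, and after the proof of Theorem 3.2 they do not depend on $T$. A rate function is *good* if its level sets are compact.

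## 2. Definitions and model setup

The target is a probability measure $\pi(dx)=e^{-V(x)}dx$ on $\mathbb R^d$. Let $K$ be an even positive definite function. Let $H$, with norm $\|\cdot\|$, be the Hilbert space of vector fields whose components lie in the reproducing kernel Hilbert space of $K(x-y)$. Regularity conditions are given in Assumption 3.1.

The *Stein operator* is $Sv=\operatorname{div}v-\nabla V\cdot v$. For $\nu\in\mathcal P_1$ define
$$
\beta(x,y)=-\nabla K(x-y)-K(x-y)\nabla V(y),\qquad b_\nu=\int\beta(\cdot,y)\,\nu(dy).
$$
The reproducing property gives
$$
\langle b_\nu,v\rangle=\nu(Sv),\qquad v\in H. \tag{2.1}
$$
The *kernel Stein discrepancy* [CSG16, LLJ16] is $D(\nu)=\|b_\nu\|$. Integration by parts shows that $b_\pi=0$. For densities $g,g'\in C_c^\infty$ it also gives
$$
\langle b_g,b_{g'}\rangle=\iint K(x-y)\,\sigma_g(x)\cdot\sigma_{g'}(y)\,dx\,dy,\qquad \sigma_g=\nabla g+g\nabla V. \tag{2.2}
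$$

Let $(e_l)$ be an orthonormal basis of $H$ and let $(W^l)$ be independent Brownian motions. Stochastic SVGD is the system
$$
dX^i_t=b_{\mu^n_t}(X^i_t)\,dt+\sqrt{\frac2n}\sum_l e_l(X^i_t)\,dW^l_t,\qquad \mu^n_t=\frac1n\sum_{i=1}^n\delta_{X^i_t}. \tag{2.3}
$$
Since $\sum_l e_l(x)e_l(y)^\top=K(x-y)I_d$, this has the same law as the formulation in [GR18, NR23], which uses a square root of the kernel matrix. The output of the sampler is
$$
L=L_{n,T}=\frac1T\int_0^T\mu^n_t\,dt,
$$
and the *sampling error* for an observable $f$ is $|L(f)-\pi(f)|$. The long-time prediction of [NR23] is that $\mathbb P(L\approx\nu)$ behaves like $\exp(-nTD(\nu)^2/4)$.

## 3. Two LDPs and the tails of the sampling error

The following conditions are in force throughout.

**Assumption 3.1.** The potential $V$ is smooth, has a bounded Hessian, and satisfies $x\cdot\nabla V(x)\ge c|x|^2-C$. The function $\kappa=\hat K$ has a positive infimum on every ball, and $\int(1+|\xi|^2)\kappa(\xi)\,d\xi<\infty$.

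No convexity is required. The Gaussian kernels are admissible, as are the Matérn kernels of smoothness greater than one and the inverse multiquadric kernels $(1+|x|^2/\ell^2)^{-\gamma}$, $\gamma>0$.

Under this assumption $K$ has two bounded continuous derivatives, and
$$
\|v\|^2=\int\frac{|\hat v|^2}{\kappa},\qquad \|v\|_\infty+\|\nabla v\|_\infty\le C\|v\|. \tag{3.1}
$$
The map $y\mapsto\beta(\cdot,y)\in H$ is continuous with linear growth, so $D$ is continuous on $\mathcal P_1$. We also have $\sum_l|e_l(x)-e_l(y)|^2\le C|x-y|^2$. The coefficients of (2.3) are therefore locally Lipschitz with linear growth, and there is a unique global strong solution.

We begin with a fixed time interval. For a control $u\in L^2([0,T]:H)$, consider the equation
$$
\partial_t\rho_t+\operatorname{div}\big(\rho_t(b_{\rho_t}+u_t)\big)=0,\qquad \rho_0=\mu_0, \tag{3.2}
$$
in the weak sense. Fix a countable $\mathbb Q$-vector space $\mathcal F\subset C_c^\infty$ that is dense in $C_c^\infty$ for the $C^1$ norm.

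**Theorem 3.2.** *Suppose that the initial positions are deterministic and that $\mu^n_0\to\mu_0$ in $\mathcal P_2$. Then $\{\mu^n\}$ satisfies an LDP on $C([0,T]:\mathcal P_2)$ with speed $n$ and good rate function*
$$
I(\rho)=\inf\Big\{\frac14\int_0^T\|u_t\|^2dt:\ (\rho,u)\text{ solves (3.2)}\Big\}. \tag{3.3}
$$
*If $\rho_0=\mu_0$ and $t\mapsto\rho_t(f)$ is absolutely continuous for every $f\in\mathcal F$, then, with $0/0=0$,*
$$
I(\rho)=\frac14\int_0^T\sup_{f\in\mathcal F}\frac{\big(\frac d{dt}\rho_t(f)-\rho_t(b_{\rho_t}\cdot\nabla f)\big)^2}{\iint K(x-y)\nabla f(x)\cdot\nabla f(y)\,\rho_t(dx)\rho_t(dy)}\,dt. \tag{3.4}
$$
*Otherwise $I(\rho)=\infty$.*

The integrand in (3.4) is the squared norm, in the Stein geometry, of the amount by which $\rho$ fails to solve the mean-field equation. This is the functional proposed in [NR23].

*Proof.* We first establish a stability estimate. Assumption 3.1 gives $|\beta(x,y)|\le C(1+|y|)$ and
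$$
|\beta(x,y)-\beta(x',y')|\le C(1+|y|)(|x-x'|+|y-y'|).
$$
Take an auxiliary probability space, with $L^2$ norm $\|\cdot\|_2$, that carries a variable $Y_0\sim\mu_0$. For $Y\in L^2$ put $\Psi^u_t(Y)=(b_{\mathrm{Law}(Y)}+u_t)(Y)$. By (3.1) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\|\Psi^u_t(Y)\|_2&\le C(1+\|Y\|_2+\|u_t\|),\\
\|\Psi^u_t(Y)-\Psi^u_t(Y')\|_2&\le C(1+\|Y\|_2+\|u_t\|)\,\|Y-Y'\|_2 .
\end{aligned}
$$
Hence $Y_t=Y_0+\int_0^t\Psi^u_s(Y_s)\,ds$ has a unique solution $Y^u$. It is bounded in $L^2$, uniformly over the ball $U_M=\{u:\int_0^T\|u_t\|^2dt\le M\}$. If a continuous curve $Y'$ solves the same equation with an extra term $r_t$ on the right, Gronwall's lemma gives
$$
\sup_{t\le T}\|Y^u_t-Y'_t\|_2\le C_M\sup_{t\le T}\|r_t\|_2. \tag{3.5}
$$

The curve $\rho^u_t=\mathrm{Law}(Y^u_t)$ solves (3.2), and it is the only solution in $C([0,T]:\mathcal P_2)$. Indeed, the velocity field of any such solution is bounded and Lipschitz, with constants integrable in time. The solution is then transported by the flow of that field [AGS08, Proposition 8.1.7], and applying the flow to $Y_0$ gives $Y^u$.

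Equip $U_M$ with the weak topology. We use the criterion of [BDM08], in the form given in [MSZ21]. It states that the LDP holds, with the good rate function (3.3), if the following are true for every $M$.

(a) The map $u\mapsto\rho^u$ is continuous on $U_M$.

(b) Let $u^n$ be predictable $U_M$-valued controls, and let $\bar X^i$ solve (2.3) with the additional drift $u^n_t(\bar X^i_t)$. Then the empirical measure $\bar\mu^n$ of these particles satisfies $\sup_tW_2(\bar\mu^n_t,\rho^{u^n}_t)\to0$ in probability.

The factor $1/4$ arises because the drift $u$ corresponds to shifting the Brownian motions by $\sqrt{n/2}\int_0^\cdot u_s\,ds$.

For (a), let $u^j\to u$ weakly in $U_M$. Then $Y^u$ solves the equation for $Y^{u^j}$ with
$$
r_t=\int_0^t(u_s-u^j_s)(Y^u_s)\,ds .
$$
At each time and sample point this is a bounded linear function of $u-u^j$, so it tends to zero. It is also uniformly bounded and uniformly $\frac12$-Hölder in $t$. Dominated convergence gives $\sup_t\|r_t\|_2\to0$, and (3.5) applies.

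For (b), let the auxiliary space carry a uniform index $i$, coupled to $Y_0$ so that $\|X^i_0-Y_0\|_2=W_2(\mu^n_0,\mu_0)$. For each realisation of the noise, apply (3.5) to $Y'_t=\bar X^i_t$. Here $r_t=X_0^i-Y_0+N^i_t$, where $N^i$ is the stochastic integral in the equation for $\bar X^i$. Doob's inequality gives $\mathbb E\sup_t|N^i_t|^2\le8dK(0)T/n$, which proves (b).

We turn to (3.4). Write $\lambda_t(f)$ for the expression squared in the numerator, and set $v_{t,f}=K*(\rho_t\nabla f)$. The denominator is $\|v_{t,f}\|^2$. Apart from the initial condition and absolute continuity, (3.2) says that $\lambda_t(f)=\langle u_t,v_{t,f}\rangle$ for all $f\in\mathcal F$ and almost every $t$. Thus (3.4) is at most (3.3).

Conversely, suppose that (3.4) is finite. For almost every $t$, the Riesz theorem gives such a $u_t$ in the closed span of the $v_{t,f}$, with $\|u_t\|^2$ equal to the supremum. It is measurable in $t$, since it can be computed by the Gram–Schmidt procedure along an enumeration of $\mathcal F$. This gives the opposite inequality. ∎

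We now let the time horizon grow. The constant in (3.5) deteriorates with $T$, so we rely on reversibility instead. For the rest of the paper the particles are initialised at random.

**Assumption 3.3.** The initial positions are independent with common law $\mu_0$. The density of $\mu_0$ is at least $ce^{-C|x|^2}$, and $\chi=\|d\mu_0/d\pi\|_{L^2(\pi)}$ is finite.

This holds for $\mu_0=\pi$, and for any isotropic Gaussian whose variance is below $2/\|\nabla^2V\|_\infty$. Set $C_*=-\Delta K(0)+K(0)\|\Delta V\|_\infty$ and
$$
\mathcal A=\frac1T\int_0^TD(\mu^n_t)^2\,dt .
$$
Since $\nu\mapsto b_\nu$ is linear, $D(L)^2\le\mathcal A$.

**Proposition 3.4.** *The measure $\Pi=\pi^{\otimes n}$ is invariant for (2.3). For all $n$, $T$ and $z\ge 0$,*
$$
\mathbb P(\mathcal A\ge z)\le\chi^n\exp\Big(\frac{C_*T}2-\frac{nTz}4\Big). \tag{3.6}
$$

The proof combines a divergence identity, used for deterministic SVGD in [BBG25], with the Feynman–Kac method for occupation measures [DV75, Wu00].

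*Proof.* For a vector field $B$ on $\mathbb R^{nd}$, let $\operatorname{div}_\Pi B=\sum_i(\operatorname{div}_{x_i}B_i-\nabla V(x_i)\cdot B_i)$. Since $\nabla K(0)=0$, the generator of (2.3) on $C_c^\infty$ is
$$
\mathcal LF=\operatorname{div}_\Pi(\Sigma\nabla F),\qquad \Sigma_{ij}=n^{-1}K(x_i-x_j)I_d .
$$
It is symmetric in $L^2(\Pi)$, with quadratic form
$$
\mathcal E(F)=-\int F\mathcal LF\,d\Pi=\frac1n\int\|\Gamma F\|^2d\Pi,\qquad \Gamma F=\sum_iK(\cdot-x_i)\nabla_{x_i}F\in H .
$$
The closure of $\mathcal E$ is a regular, strongly local Dirichlet form, and so has an associated $\Pi$-symmetric diffusion [FOT11, Sections 3.1 and 7.2]. Started from $\Pi$, this diffusion solves the martingale problem for $\mathcal L$. By uniqueness and non-explosion it has the law of (2.3). In particular $\Pi$ is invariant.

For $x\in\mathbb R^{nd}$ with empirical measure $\mu$, take $B_i(x)=b_\mu(x_i)$. The variable $x_i$ enters both as the argument and through $\mu$. The second dependence contributes
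$$
n^{-1}\operatorname{div}_y\beta(x_i,y)\big|_{y=x_i}=n^{-1}\big(\Delta K(0)-K(0)\Delta V(x_i)\big)
$$
to the divergence. By (2.1), $\mu(Sb_\mu)=D(\mu)^2$, and therefore
$$
\operatorname{div}_\Pi B=nD(\mu)^2+\Delta K(0)-K(0)\mu(\Delta V)\ge nD(\mu)^2-C_* .
$$
For $F\in C_c^\infty$, integration by parts now gives
$$
\int(nD^2-C_*)F^2d\Pi\le-2\int F\langle b_\mu,\Gamma F\rangle\,d\Pi\le\frac n2\int D^2F^2d\Pi+2\mathcal E(F).
$$
Consequently, for $G=\min(nD^2/4,M)$ and any $M>0$,
$$
\int GF^2d\Pi-\mathcal E(F)\le\frac{C_*}2\int F^2d\Pi .
$$
This extends to the closure of the form, so the self-adjoint operator $e^{T(\mathcal L+G)}$ has norm at most $e^{C_*T/2}$. The Feynman–Kac formula yields
$$
\mathbb E\,e^{\int_0^TG(X_t)dt}=\int\frac{d\mu_0^{\otimes n}}{d\Pi}\;e^{T(\mathcal L+G)}1\;d\Pi\le\chi^ne^{C_*T/2}.
$$
Let $M\to\infty$ and apply Markov's inequality. ∎

To allow for loss of mass, we regard $L$ as an element of $\mathcal M$ and define
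$$
J(\nu)=\inf\Big\{\liminf_{j}\tfrac14D(\nu_j)^2:\ \nu_j\in\mathcal P_1,\ \nu_j\to\nu\text{ vaguely}\Big\}.
$$
This function is lower semicontinuous. From here on, limits are taken along any sequence of pairs $(n,T)$ for which
$$
m=\min(n,T)\to\infty .
$$
Note that $n+T\le2nT/m$.

**Theorem 3.5.** *The family $\{L_{n,T}\}$ satisfies an LDP with speed $nT$ and rate function $J$, both on $\mathcal M$ and on $\mathcal P$. For all $n$, $T$ and Borel sets $A\subset\mathcal M$,*
$$
\mathbb P(L\in A)\le\chi^n\exp\Big(\frac{C_*T}2-nT\inf_AJ\Big). \tag{3.7}
$$
*Moreover, $J=D^2/4$ on $\mathcal P_1$, and every zero of $J$ has the form $a\pi$ with $a\in[0,1]$.*

For the lower bound we change the target of the sampler. Under the new law the particles are exactly independent at each fixed time. This is why no estimate of the mixing time, and no relation between $n$ and $T$, is needed.

*Proof.* Since $J(L)\le D(L)^2/4\le\mathcal A/4$, the bound (3.7) follows from (3.6). It gives the upper bound on both spaces.

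For the lower bound, consider measures
$$
\nu=(1-\theta)\pi+\theta g,\qquad \theta\in(0,1),\quad g\in C_c^\infty\text{ a density}. \tag{3.8}
$$
Write $\nu=e^{-U}$. The function $U-V$ is smooth, and constant outside a compact set. Thus $U$ satisfies Assumption 3.1, and $w=\nabla V-\nabla U$ is bounded. Replacing $V$ by $U$ in (2.3) adds the drift $u_t=K*(w\mu^n_t)$, which is bounded in $H$.

Define $\mathbb Q$ by changing the initial law to $\nu^{\otimes n}$ and adding this drift through Girsanov's theorem. By the invariance in Proposition 3.4, applied to $U$, the law of $X_t$ under $\mathbb Q$ is $\nu^{\otimes n}$ for every $t$. Hence
$$
\mathbb E_{\mathbb Q}|L(f)-\nu(f)|^2\le\|f\|_\infty^2/n,\qquad f\in C_b. \tag{3.9}
$$
In addition, $u_t$ is an average of $n$ independent elements of $H$. Each has mean $K*(w\nu)=-b_\nu$ and second moment $K(0)\nu(|w|^2)$. It follows that
$$
\begin{aligned}
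\mathrm{KL}(\mathbb Q\|\mathbb P)&=n\,\mathrm{KL}(\nu\|\mu_0)+\frac n4\int_0^T\mathbb E_{\mathbb Q}\|u_t\|^2dt\\
&\le n\,\mathrm{KL}(\nu\|\mu_0)+\frac{nT}4D(\nu)^2+\frac{TK(0)}4\nu(|w|^2).
\end{aligned} \tag{3.10}
$$
The first term is finite by Assumption 3.3. We combine this with the entropy inequality, valid for any event $\mathcal B$,
$$
\mathbb Q(\mathcal B)\log\frac1{\mathbb P(\mathcal B)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2. \tag{3.11}
$$
If $O\subset\mathcal M$ is open and contains $\nu$, then $\mathbb Q(L\in O)\to1$ by (3.9). Therefore
$$
\liminf\frac1{nT}\log\mathbb P(L\in O)\ge-\frac14D(\nu)^2 .
$$
The measures (3.8) are dense in $\mathcal P_1$, where $D$ is continuous, and $\inf_OJ=\inf_{O\cap\mathcal P_1}D^2/4$. This proves the lower bound on $\mathcal M$. Every open subset of $\mathcal P$ has the form $O\cap\mathcal P$, so it holds on $\mathcal P$ as well.

To identify $J$, let $\mathcal D$ consist of the vector fields with $\hat v\in C_c^\infty$. By (3.1), $\mathcal D\subset H$. It is dense, because the locally integrable function $\hat v/\kappa$ vanishes whenever $v$ is orthogonal to $\mathcal D$. For $v\in\mathcal D$ we have $Sv\in C_0$, so
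$$
D_*(\nu)=\sup\{\nu(Sv):v\in\mathcal D,\ \|v\|\le1\}
$$
is lower semicontinuous on $\mathcal M$. By (2.1) it equals $D$ on $\mathcal P_1$. Hence $J\ge D_*^2/4$ everywhere, and $J=D^2/4$ on $\mathcal P_1$.

If $J(\nu)=0$, then $\nu(Sv)=0$ for all $v\in\mathcal D$, and by density for all Schwartz fields. Taking $v=e^V\psi$ with $\psi\in C_c^\infty$ gives $\int\operatorname{div}\psi\;e^Vd\nu=0$. Thus $e^V\nu$ is a multiple of Lebesgue measure. ∎

One consequence is that, for every kernel and target and every $z>0$,
$$
\lim\frac1{nT}\log\mathbb P\big(D(L)^2>z\big)=-\frac z4 .
$$
Indeed, $\{D_*^2>z\}$ is open, and $D$ takes every positive value on mixtures of $\pi$ with point masses. The constant $1/4$ in (3.6) is therefore optimal.

The tails of the sampling error, in contrast, depend on the kernel. Part (a) of the next result uses a coercive Stein test function, an idea from [GM17]. Part (b) includes the dimension $d=2$ and the critical decay $|x|^{-2}$.

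**Corollary 3.6.**

*(a) Suppose that $d=1$, or that $K$ is an inverse multiquadric kernel with $\gamma<1$. Then $J$ is a good rate function on $\mathcal P$, and for all $f\in C_b$ and $\varepsilon>0$,*
$$
\limsup\frac1{nT}\log\mathbb P\big(|L(f)-\pi(f)|>\varepsilon\big)<0 .
$$

*(b) Suppose that $d\ge2$ and $K(x)=O(|x|^{-2})$. Then $J(a\pi)=0$ for all $a\in[0,1]$. If $f\in C_0$ and $0<\varepsilon<|\pi(f)|$, the probability above is $e^{-o(nT)}$.*

*Proof.* (a) There is a $\delta\in(0,1)$ such that
$$
\int_{|\xi|\le1}|\xi|^{2-2d-2\delta}\kappa(\xi)^{-1}d\xi<\infty. \tag{3.12}
$$
For $d=1$, any $\delta<1/2$ will do. For the inverse multiquadric kernel, say with $\ell=1$, the representation as a mixture of Gaussians gives
$$
\kappa(\xi)=c\int_0^\infty t^{\gamma-1-d/2}e^{-t-|\xi|^2/(4t)}dt\ge c|\xi|^{2\gamma-d},\qquad|\xi|\le1 .
$$
Here the inequality follows by restricting to $t\in[|\xi|^2,2|\xi|^2]$. In this case any $\delta<1-\gamma$ will do.

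Choose a Schwartz function $q\ge0$ with $q(0)>0$ and with $\hat q$ supported in $B_1$. Set
$$
v(x)=xQ(x),\qquad Q(x)=\sum_{j\ge0}2^{j(\delta-2)}q(2^{-j}x).
$$
The Fourier transform of the $j$th term of $v$ is supported in $B_{2^{-j}}$ and bounded by $C2^{j(\delta-1+d)}$. Summing gives $|\hat v(\xi)|\le C|\xi|^{1-d-\delta}1_{|\xi|\le1}$, so $v\in H$ by (3.12).

The function $Q$ is bounded and nonnegative, and $Q(x)\ge c|x|^{\delta-2}$ for $|x|\ge1$. Since $\operatorname{div}v$ is bounded, $-Sv\ge c|x|^\delta-C$. Now (2.1) gives
$$
\nu(|x|^\delta)\le C(1+D(\nu)),\qquad\nu\in\mathcal P_1 .
$$
The level sets of $D$ are therefore tight, and $J=\infty$ outside $\mathcal P$. It follows that $J$ is good on $\mathcal P$, with $\pi$ as its only zero. Its infimum over the closed set $\{|\nu(f)-\pi(f)|\ge\varepsilon\}$ is then positive.

(b) Let $g$ be a smooth density supported in $B_1$, and put $g_j(x)=2^{-jd}g(2^{-j}x)$. Then $\|\sigma_{g_j}\|_{L^1}\le C2^j$ and $\|\sigma_{g_j}\|_\infty\le C2^{j(1-d)}$. For $j\ge1$, the integral of $|K|$ over $B_{2^{j+1}}$ is at most $Cj2^{j(d-2)}$. By (2.2),
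$$
|\langle b_{g_i},b_{g_j}\rangle|\le Cj2^{i-j},\qquad1\le i\le j .
$$
Set $Z_k=\sum_{j=1}^k1/j$ and $\nu_k=Z_k^{-1}\sum_{j=1}^kg_j/j$. Then $\nu_k\to0$ vaguely, and
$$
D(\nu_k)^2\le CZ_k^{-2}\sum_{i\le j\le k}\frac{2^{i-j}}i\le\frac C{Z_k}\to0 .
$$
The sequence $a\pi+(1-a)\nu_k$ shows that $J(a\pi)=0$. Finally, the set $\{\nu\in\mathcal M:|\nu(f)-\pi(f)|>\varepsilon\}$ is open and contains the zero measure, so the lower bound of Theorem 3.5 applies. ∎

In case (b) the sampling error has a slower speed than $nT$, which we now determine for the Gaussian kernel. Define
$$
h=\frac1{1+|\nabla V|^2},\qquad\omega(z)=\sup_{|E|\le z}\int_Eh\,dx,\qquad s_{n,T}=\frac{nT}{\omega(m)} .
$$
Assumption 3.1 gives $h\asymp(1+|x|^2)^{-1}$. The function $\omega$ is the primitive of the decreasing rearrangement of $h$, so $\omega'(z)\asymp(1+z)^{-2/d}$. Therefore
$$
s_{n,T}\asymp\begin{cases}nT,&d=1,\\ nT/\log m,&d=2,\\ nT\,m^{2/d-1},&d\ge3.\end{cases}
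$$
In every dimension $n+T=o(s_{n,T})$, and $\omega(\lambda z)\le\lambda\omega(z)$ for $\lambda\ge1$ by concavity. For $d=2$ we have the stronger bound
$$
0\le\omega(\lambda z)-\omega(z)\le C\log\lambda,\qquad\lambda\ge1. \tag{3.13}
$$

**Theorem 3.7.** *Let $K(x)=e^{-|x|^2/(2\ell^2)}$ and $K_1=\int K\,dx$, and write $p_{n,T}=\mathbb P(|L(f)-\pi(f)|>\varepsilon)$.*

*(i) For all $f\in C_b$ and $\varepsilon>0$, we have $\limsup s_{n,T}^{-1}\log p_{n,T}<0$.*

*(ii) If $f\in C_0$ and $0<\varepsilon<|\pi(f)|$, then $\liminf s_{n,T}^{-1}\log p_{n,T}>-\infty$.*

*(iii) If, in addition to the conditions of (ii), $d=2$, then*
$$
\lim\frac1{s_{n,T}}\log p_{n,T}=-\frac{K_1}4\Big(\frac{\varepsilon}{\pi(f)}\Big)^2 .
$$

The speed can be read off from (3.10). Suppose that a fraction of the particles is spread over a ball of radius $R$. Placing them there costs about $nR^2$, resisting their collective drift costs $nTR^{2-d}$, and resisting the drift that each exerts on itself costs $TR^2$. For $d\ge3$ the sum is smallest when $R^d\asymp m$. The main task is to show that no other mechanism is cheaper.

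*Proof.* **Step 1: escaped mass forces a discrepancy.** Let $\varphi$ be the density of $N(0,\ell^2I_d/2)$, so that $K=K_1\varphi*\varphi$. For $\nu\in\mathcal P_1$, set $\bar\nu=\varphi*\nu$ and
$$
\bar\sigma(x)=\big(\nabla\varphi*\nu+\varphi*(\nu\nabla V)\big)(x)=\int\varphi(x-y)\Big(\nabla V(y)-\frac{2(x-y)}{\ell^2}\Big)\nu(dy).
$$
Since $b_\nu=-K_1\varphi*\bar\sigma$, (3.1) and Plancherel's identity give $D(\nu)^2=K_1\|\bar\sigma\|_{L^2}^2$. We use that $\nabla V$ is Lipschitz and split the integral at $|x-y|=|x|^{1/2}$, to obtain
$$
|\bar\sigma(x)-\bar\nu(x)\nabla V(x)|\le C\int|x-y|\varphi(x-y)\,\nu(dy)\le C|x|^{1/2}\bar\nu(x)+Ce^{-c|x|}.
$$
Fix $\eta\in(0,1)$. Because $|\nabla V|$ grows linearly, there is an $r$, independent of $\nu$, such that
$$
\bar\nu(x)\le(1+\eta)h(x)^{1/2}|\bar\sigma(x)|+Ce^{-c|x|},\qquad|x|\ge r .
$$
Enlarge $r$ so that the last term has integral at most $\eta$ over $B_r^c$. Define
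$$
\Theta(\nu)=1-\nu(\varphi*1_{B_r}).
$$
This function is affine and continuous on $\mathcal M$, and it equals $\int_{B_r^c}\bar\nu$ on $\mathcal P$. For any Borel set $E$ of finite measure, the Cauchy–Schwarz inequality on $E\setminus B_r$ gives
$$
\Theta(\nu)\le\eta+\int_{E^c}\bar\nu+(1+\eta)\Big(\frac{\omega(|E|)}{K_1}\Big)^{1/2}D(\nu). \tag{3.14}
$$

**Step 2: the particles occupy a volume of order $m$.** If $n\le T$, apply (3.14) to $\mu^n_t$, with $E$ a union of $n$ balls centred at the particles. A radius depending only on $\eta$, $\ell$ and $d$ makes the integral over $E^c$ at most $\eta$, and then $|E|\le C_\eta n$. Averaging over $t$ gives
$$
\Theta(L)\le2\eta+(1+\eta)\Big(\frac{\omega(C_\eta m)\,\mathcal A}{K_1}\Big)^{1/2}. \tag{3.15}
$$

If $T<n$, choose $\delta>0$ with $\pi(e^{\delta|x|^2})<\infty$. For the process started from $\Pi$, stationarity and Jensen's inequality give $\mathbb E_\Pi\, e^{\delta nL(|x|^2)}\le C^n$. Every event satisfies $\mathbb P(\mathcal B)\le\chi^n\mathbb P_\Pi(\mathcal B)^{1/2}$. Hence, for large $T$,
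$$
\mathbb P\big(L(|x|^2)>T^{2/d}\big)\le e^{-cnT^{2/d}}. \tag{3.16}
$$
Outside this event, Chebyshev's inequality gives a ball $E$ of volume $C_\eta T$ with $\int_{E^c}\varphi*L\le\eta$. Applying (3.14) to $L$ and using $D(L)^2\le\mathcal A$, we again obtain (3.15).

**Step 3: the upper bounds.** Let $A$ be the closure in $\mathcal M$ of $\{\nu\in\mathcal P:|\nu(f)-\pi(f)|\ge\varepsilon\}$. Vague convergence to a probability measure is weak convergence, so $\pi\notin A$. There is thus a $\theta\in(0,1]$ such that $a\pi\in A$ implies $a\le1-\theta$. Under the conditions of (ii) we can take $\theta=\varepsilon/|\pi(f)|$.

Choose $\eta<\theta/3$. Since $\Theta(a\pi)\ge1-a$, the compact set $A\cap\{\Theta\le\theta-\eta\}$ contains no multiple of $\pi$. By Theorem 3.5, $J$ has a positive infimum on it. For large $m$, the probability that $L$ lies in this set is therefore at most $e^{-c_\eta nT}$.

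If instead $\Theta(L)>\theta-\eta$, then (3.15) bounds $\mathcal A$ from below. Combining (3.6) and (3.16) gives
$$
p_{n,T}\le e^{-c_\eta nT}+1_{T<n}\,e^{-cnT^{2/d}}+\exp\Big(C(n+T)-\frac{K_1(\theta-3\eta)^2\,nT}{4(1+\eta)^2\,\omega(C_\eta m)}\Big).
$$
For large $m$ each term is at most $e^{-cs_{n,T}}$, which proves (i). When $d=2$, the first two terms are negligible at speed $s_{n,T}$, and $\omega(C_\eta m)/\omega(m)\to1$ by (3.13). Letting $\eta\to0$ gives the upper bound in (iii).

**Step 4: the lower bounds.** For $d=1$, apply Theorem 3.5 at a point mass $\delta_x$, with $|x|$ so large that $|f(x)-\pi(f)|>\varepsilon$.

For $d\ge2$, fix $\theta\in(\varepsilon/|\pi(f)|,1)$ and take $\nu$ as in (3.8). We will choose $g$, depending on $m$, with support in $B_{2R}$ for some $R\ge1$ and with
$$
\|g\|_\infty\to0,\qquad\int|\nabla\sqrt g|^2\le C. \tag{3.17}
$$
Then $\nu(f)\to(1-\theta)\pi(f)$, so (3.9) gives $\mathbb Q(|L(f)-\pi(f)|>\varepsilon)\to1$.

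We estimate the three terms in (3.10). The measure $\nu$ has a bounded density and second moment $O(R^2)$, so $\mathrm{KL}(\nu\|\mu_0)\le CR^2$ by Assumption 3.3. By (2.2) and Young's inequality, $D(\nu)^2\le\theta^2K_1\|\sigma_g\|_{L^2}^2$. Finally, $w\nu=\theta\sigma_g$ and $\nu\ge\theta g$, so $\nu(|w|^2)\le\int|\sigma_g|^2/g\le CR^2$. Altogether,
$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\le nT\Big(\frac{\theta^2K_1}4\|\sigma_g\|^2_{L^2}+\frac{CR^2}m\Big). \tag{3.18}
$$

Let $\zeta$ be smooth with $1_{B_1}\le\zeta\le1_{B_2}$. For $d\ge3$, take $R=m^{1/d}$ and let $g$ be proportional to $\zeta(x/R)^2$. Then (3.17) holds and $\|\sigma_g\|_{L^2}^2\le CR^{2-d}$. The right side of (3.18) is at most $Cs_{n,T}$, and (3.11) proves (ii).

For $d=2$, take $R^2=m/(\log m)^2$ and
$$
g(x)=Z^{-1}\zeta(x/R)^2h(x),
$$
where $Z$ is the normalising constant. On a subset of $B_R^c$ of area at most $R^2$, the integral of $h$ is at most $C$. Together with (3.13), this gives
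$$
Z\ge\omega(R^2)-C=(1-o(1))\,\omega(m).
$$
The bound on the Hessian of $V$ implies $|\nabla h|\le Ch$, so (3.17) holds. As $h\in L^2$, it also gives $\|\nabla g\|_{L^2}\le C/Z$. Since $h|\nabla V|^2\le1$, we have $\|g\nabla V\|_{L^2}^2\le1/Z$. Hence $\|\sigma_g\|_{L^2}^2\le(1+o(1))/\omega(m)$.

We also have $R^2/m=o(1/\omega(m))$, so (3.18) is at most $(\theta^2K_1/4+o(1))s_{n,T}$. Apply (3.11) and let $\theta\downarrow\varepsilon/|\pi(f)|$. This proves (ii) for $d=2$ and the lower bound in (iii). ∎

## References

[AGS08] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed., Birkhäuser, 2008.

[BBG25] S. Banerjee, K. Balasubramanian and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.

[BBK26] K. Balasubramanian, S. Banerjee and A. Korba. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149, 2026.

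[BC22] A. Budhiraja and M. Conroy. Empirical measure and small noise asymptotics under large deviation scaling for interacting diffusions. *J. Theoret. Probab.* 35, 2022.

[BDF12] A. Budhiraja, P. Dupuis and M. Fischer. Large deviation properties of weakly interacting processes via weak convergence methods. *Ann. Probab.* 40, 2012.

[BDM08] A. Budhiraja, P. Dupuis and V. Maroulas. Large deviations for infinite dimensional stochastic dynamical systems. *Ann. Probab.* 36, 2008.

[BDM10] A. Budhiraja, P. Dupuis and V. Maroulas. Large deviations for stochastic flows of diffeomorphisms. *Bernoulli* 16, 2010.

[BGL23] L. Bertini, D. Gabrielli and C. Landim. Concurrent Donsker–Varadhan and hydrodynamical large deviations. *Ann. Probab.* 51, 2023.

[BK26] S. Banerjee and D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827, 2026.

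[CSG16] K. Chwialkowski, H. Strathmann and A. Gretton. A kernel test of goodness of fit. *ICML*, 2016.

[DG87] D. A. Dawson and J. Gärtner. Large deviations from the McKean–Vlasov limit for weakly interacting diffusions. *Stochastics* 20, 1987.

[DNS23] A. Duncan, N. Nüsken and L. Szpruch. On the geometry of Stein variational gradient descent. *J. Mach. Learn. Res.* 24, 2023.

[DV75] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28, 1975.

[FOT11] M. Fukushima, Y. Oshima and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. 2nd ed., De Gruyter, 2011.

[GM17] J. Gorham and L. Mackey. Measuring sample quality with kernels. *ICML*, 2017.

[GR18] V. Gallego and D. Ríos Insua. Stochastic gradient MCMC with repulsive forces. arXiv:1812.00071, 2018.

[LLJ16] Q. Liu, J. D. Lee and M. I. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.

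[LLN19] J. Lu, Y. Lu and J. Nolen. Scaling limit of the Stein variational gradient descent: the mean field regime. *SIAM J. Math. Anal.* 51, 2019.

[LW16] Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

[MSZ21] A. Matoussi, W. Sabbagh and T. Zhang. Large deviation principles of obstacle problems for quasilinear stochastic PDEs. *Appl. Math. Optim.* 83, 2021.

[NR23] N. Nüsken and D. R. M. Renger. Stein variational gradient descent: many-particle and long-time asymptotics. *Found. Data Sci.* 5, 2023. Numbering as in arXiv:2102.12956.

[PBS25] V. Priser, P. Bianchi and A. Salim. Long-time asymptotics of noisy SVGD outside the population limit. *ICLR*, 2025.

[Wu00] L. Wu. A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* 36, 2000.
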